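\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{When is the Bayesian stochastic block model a consistent graphon estimator?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic block models serve as histograms for network data. A Bayesian usually chooses their resolution by adding a prior on the number of clusters to the customary multinomial-Dirichlet and uniform priors. In this article, we determine when the resulting posterior recovers, in mean squared error, the edge probabilities of a network generated by a graphon. It is consistent at every graphon if and only if the number of clusters has sub-Gaussian prior tails. Poisson and geometric priors therefore fail, and so does the Chinese restaurant process. For these priors we find exactly how much smoothness restores consistency: the posterior is consistent at every $\alpha$-H\"older graphon with values in $(0,1)$ if and only if $\alpha\ge 1/\sqrt3$. With two-dimensional latent positions the threshold is $\alpha=1$, and in higher dimensions consistency fails at an infinitely differentiable graphon. The proofs rest on an oracle inequality for a geometric cost of a partition.
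\end{abstract}

\section{Introduction}

The stochastic block model is often fitted to networks that nobody believes to consist of a few homogeneous groups. The justification is that a dense exchangeable network is generated by a \emph{graphon}, and every graphon can be approximated by step functions. The frequentist theory of graphon estimation is well developed. Singular value thresholding is consistent at every graphon \cite{Cha}, likelihood-based block fits are consistent under H\"older conditions \cite{WO}, and least squares block fits attain the minimax rate \cite{GLZ}.

The customary Bayesian block model has a multinomial-Dirichlet prior on the labels and independent uniform priors on the block probabilities. Pati and Bhattacharya \cite{PB} proved that its posterior contracts at nearly the minimax rate when the truth is a block model with a known number $k$ of clusters; see also \cite{GPB}. They closed by suggesting that a prior on $k$ should let the same posterior estimate a graphon of unknown smoothness. Models of this kind are in routine use, with a Poisson prior on $k$ \cite{McD,GBP} or with the Chinese restaurant process \cite{Kemp}.

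Later theory has not covered this use. The consistency results of \cite{vdP,GBP,JT,PR} assume that the truth is a block model. The closest work on graphons is that of Gao, van der Vaart and Zhou \cite{GVZ}, who obtained adaptive minimax contraction for a different procedure. It uses a Gaussian working likelihood, an elliptical Laplace prior, and a prior on $k$ containing the factor $\exp\{-D(k^2+n\log k)\}$, where $n$ is the number of nodes; related results appear in \cite{BN}. One might expect so severe a penalty to be needless for the customary model, whose documented weakness is that it uses too \emph{few} clusters \cite{Pei,PR}. Binary regression points the same way. Diaconis and Freedman \cite{DF} and Coram and Lalley \cite{CL} studied random step functions with uniform heights. They proved consistency at every regression function other than the constant $1/2$, with no tail condition on the number of steps.

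In this article, we show that networks behave differently. A prior penalty of order $k^2$ is necessary, as well as sufficient, for consistency at all graphons. Under the priors in routine use, consistency over a H\"older class has a sharp threshold, which for the usual one-dimensional latent space is $\alpha=1/\sqrt3$. Below it, there is a fixed graphon of finite rank at which both the posterior and its mean have error bounded away from zero. We know of no earlier inconsistency result for the edge probabilities under these priors.

The starting point goes back to \cite{DF}: a parameter with a uniform prior that governs a single observation predicts exactly like a fair coin. The counterexample of \cite{BSW} exploits a similar imitation of noise. What is special to networks is that one partition serves both rows and columns. Suppose some nodes connect among themselves with probability $1/2$, but differ in how they connect to the rest. Resolving these differences takes many clusters, and the marginal likelihood charges for every pair of clusters. The charge within the group disappears when all its clusters are singletons. Complete overfitting can thus be strictly cheaper than any sensible fit.

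\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector or a matrix. For $t\in[0,1]^N$, let $b_t$ be the mass function of $N$ independent Bernoulli variables with means $t_e$. A scalar subscript stands for a constant vector. The Hellinger affinity $\rho(f,g)=\sum_x\sqrt{f(x)g(x)}$ and the Kullback--Leibler divergence satisfy
\begin{equation}\label{eq:basic}
\rho(b_s,b_t)\le e^{-\|s-t\|^2/2},\qquad \KL(b_t,b_q)\le \frac{\sum_e (t_e-q)^2}{q(1-q)}\quad(0<q<1).
\end{equation}
Throughout, $n\ge2$ and $\X=[0,1]^d$. Positive constants $c,C$ may change from line to line. Unless called absolute, they may depend on the prior and the graphon, but never on $n$.

We use two classical results. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} gives, for $G\ge8$, at least $2^{G/8}$ words in $\{0,1\}^G$ at mutual Hamming distance at least $G/8$. Assouad's theorem \cite{Ass} gives, for $0<\alpha<1$, an integer $G$ and a map $g:\X\to\mathbb R^G$ with
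\begin{equation}\label{eq:assouad}
c\|x-x'\|^\alpha\le\|g(x)-g(x')\|\le C\|x-x'\|^\alpha .
\end{equation}
For $\alpha=1$ we take $g$ to be the identity.

\section{Stochastic block models and graphons}

A graphon is a Borel function $W:\X^2\to[0,1]$. For $0<\alpha\le1$, let $\HH(\alpha,d)$ be the set of $\alpha$-H\"older graphons with values in $(0,1)$. By compactness, each of them is bounded away from $0$ and $1$, as is assumed in \cite{PB}. Following that paper, we work with directed networks with self-loops. The data $A=(A_{ij})$ are generated by
\[
\xi_1,\dots,\xi_n\stackrel{\rm iid}{\sim}U(\X),\qquad \theta^0_{ij}=W(\xi_i,\xi_j),\qquad A_{ij}\mid\xi\stackrel{\rm ind}{\sim}\mbox{Bernoulli}(\theta^0_{ij}).
\]
The positions $\xi_i$ are not observed. The fitted model is $\theta_{ij}=Q_{z_iz_j}$, with the Bernoulli likelihood and the prior
\begin{align}
&k\sim\lambda,\qquad \pi\mid k\sim\mbox{Dirichlet}_k(\kappa,\dots,\kappa),\qquad z_i\mid\pi\stackrel{\rm iid}{\sim}\pi,\label{eq:priorz}\\
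&Q_{rs}\stackrel{\rm iid}{\sim}U(0,1).\label{eq:priorQ}
\end{align}
Here $\kappa>0$ and $\lambda$ are fixed, and $\lambda(k)>0$ for every $k\ge1$.

Only the partition induced by the labels matters, so from now on $z$ denotes a partition of $\{1,\dots,n\}$ and $p(z)$ its prior probability. There are at most $n^n$ partitions. We write $K=K(z)$ for the number of clusters, $n_1,\dots,n_K$ for their sizes, and $S(z)$ for the set of nodes that form singleton clusters. A \emph{block} is a product of two clusters.

\begin{lemma}\label{lem:prior}
Under \eqref{eq:priorz}, if $K(z)\le k\le n$, then $\lambda(k)e^{-Cn\log n}\le p(z)\le\sum_{l\ge K(z)}\lambda(l)$, with $C$ depending only on $\kappa$.
\end{lemma}
\begin{proof}
The upper bound is clear. Write $(a)_m$ for the rising factorial. Given $k$, any one labelling that induces $z$ has probability $\prod_r(\kappa)_{n_r}/(k\kappa)_n\ge\{\kappa/(n\kappa+n)\}^n$.
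\end{proof}

We call a partition prior \emph{standard} in either of two cases. The first is \eqref{eq:priorz} with $\sum_k k\lambda(k)<\infty$ and $\lambda(k)\ge e^{-Ck\log(2k)}$, which includes the Poisson, geometric and negative binomial laws on the positive integers. The second is the Chinese restaurant process, $p(z)=\kappa^K\prod_r(n_r-1)!/(\kappa)_n$. In both cases $p(z)\ge e^{-Cn\log n}$ for all $z$.

\section{Posterior consistency for graphons}

Let $(z,\theta)$ be a draw from the posterior $\Pi_n(\cdot\mid A)$. We use $\PP$ and $\E$ for the joint law of $(\xi,A,z,\theta)$, and $\E_0$ for expectation given $\xi$. The posterior is \emph{consistent at $W$} if
\[
\E\,\Pi_n\big\{n^{-2}\|\theta-\theta^0\|^2>\epsilon\mid A\big\}\to0\quad\mbox{for every }\epsilon>0 .
\]
Since the loss is bounded, this is the same as $\E\|\theta-\theta^0\|^2=o(n^2)$. Our two main results follow.

\begin{theorem}\label{thm:univ}
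Fix $d\ge1$. For the prior \eqref{eq:priorz}--\eqref{eq:priorQ}, the following are equivalent.
\begin{enumerate}
\item[(i)] The posterior is consistent at every graphon.
\item[(ii)] It is consistent at every continuous symmetric graphon with values in $[1/2,3/4]$.
\item[(iii)] $\sum_k\lambda(k)e^{ck^2}<\infty$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:holder}
Combine \eqref{eq:priorQ} with a standard partition prior, and let $0<\alpha\le1$. The posterior is consistent at every $W\in\HH(\alpha,d)$ if and only if
\begin{equation}\label{eq:thr}
\alpha(1+3\alpha)\ge d(1+\alpha),
\end{equation}
that is, if and only if $d=1$ and $\alpha\ge1/\sqrt3$, or $d=2$ and $\alpha=1$. When \eqref{eq:thr} fails, there is a symmetric $W\in\HH(\alpha,d)$ of finite rank, infinitely differentiable if $\alpha=1$, such that for every standard prior
\begin{equation}\label{eq:fail}
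\PP\Big\{\frac{\|\theta-\theta^0\|^2}{n^2}>\frac1{50}\Big\}\to1,\qquad
\PP\Big\{\frac{\|\hat\theta-\theta^0\|^2}{n^2}>\frac1{150}\Big\}\to1,
\end{equation}
where $\hat\theta$ is the posterior mean.
\end{theorem}

\begin{rem}
The threshold comes from comparing two exponents. Put
\[
\beta=\frac{2d}{d+\alpha},\qquad \sigma=\frac{1+3\alpha}{1+2\alpha},\qquad R_n=n^\beta(\log n)^{1-\beta/2}+n\log n .
\]
Up to logarithms, a histogram approximation of a worst-case graphon in $\HH(\alpha,d)$ costs $n^\beta$ in log marginal likelihood. In the most favourable nonconstant case, a partition with order $n$ singletons and $J$ other clusters costs $nJ+n^2J^{-1-1/\alpha}$, whose minimum over $J$ has order $n^\sigma$. Condition \eqref{eq:thr} is equivalent to $\beta\le\sigma$.
\end{rem}

The same arguments show how prior tails can be traded against smoothness.

\begin{corollary}\label{cor:gamma}
Let $\lambda(k)\propto e^{-k^\gamma}$ with $0<\gamma\le2$. The posterior is consistent at every $W\in\HH(\alpha,d)$ if and only if $\beta\le\sigma$ or $\beta<\gamma$. If $\gamma=2$, then $\E\|\theta-\theta^0\|^2=O(R_n)$ for every $\alpha$ and every $W\in\HH(\alpha,d)$.
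\end{corollary}

For $d=1$, $R_n/n^2$ is within a logarithmic factor of the minimax rate of \cite{GLZ}. The proposal of \cite{PB} therefore succeeds with $\lambda(k)\propto e^{-k^2}$.

The graphons at which consistency fails all have one feature in common.

\begin{proposition}\label{prop:flat}
Suppose there is no set $B\subset\X$ of positive measure with $W=1/2$ almost everywhere on $B\times B$. Then the posterior is consistent at $W$, for every $\lambda$ and for the Chinese restaurant process.
\end{proposition}

The value $1/2$ enters as the prior mean of $Q_{rs}$, so it is tempting to learn that mean from the data. The next result shows that this spreads the failure to other levels.

\begin{theorem}\label{thm:hyper}
Use a standard partition prior, and replace \eqref{eq:priorQ} by $Q_{rs}\mid a,b\stackrel{\rm iid}{\sim}\mathrm{Beta}(a,b)$, where $(a,b)\sim\nu$ independently of $z$ and $\nu$ has compact support in $(0,\infty)^2$. Suppose that the ball of radius $t$ about $(a_0,b_0)$ has $\nu$-mass at least $t^C$ for small $t$. If \eqref{eq:thr} fails, the posterior is inconsistent at the graphon $W\in\HH(\alpha,d)$ defined in \eqref{eq:example} below, with level $q=a_0/(a_0+b_0)$.
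\end{theorem}

This covers every fixed Beta prior, and every point of a rectangle on which $\nu$ has a density bounded below. The proofs are given in Section~\ref{sec:proofs}.

\subsection{Geometry of partitions}

Let $P_z$ be the orthogonal projection that averages a matrix over the blocks of $z$, and let $\Lambda(z)=\sum_r\log n_r$. We define the \emph{cost} of $z$ as
\begin{equation}\label{eq:F}
F(z)=\|\theta^0-P_z\theta^0\|^2+2K(z)\Lambda(z)+\sum_{i,j\in S(z)}(\theta^0_{ij}-1/2)^2 .
\end{equation}
The first two terms reflect the ellipsoid embedding of \cite[Lemma 4.3]{PB}. For fixed $z$, that ellipsoid is centred at the block averages, and its volume is proportional to $\prod_{r,s}(n_rn_s)^{-1/2}=e^{-K\Lambda}$. The penalty $K\Lambda$ is not monotone under refinement: it vanishes when all clusters are singletons. If $L=K-|S(z)|$ counts the other clusters, then
\begin{equation}\label{eq:L}
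L^2\le2L\Lambda\le F(z).
\end{equation}

The cost is a sum over blocks. A block with entries $t\in[0,1]^N$ and average $\bar t$ contributes
\[
f(t)=(t_1-1/2)^2\quad(N=1),\qquad f(t)=V(t)+\log N\quad(N\ge2),
\]
where $V(t)=\sum_e(t_e-\bar t)^2$. Likewise, the marginal likelihood $m(A\mid z)$ is a product over blocks of
\[
m_N(x)=\int_0^1b_q(x)\,dq=\Big\{(N+1)\binom N{X}\Big\}^{-1},\qquad X=\sum_ex_e .
\]
We first show that $f$ measures the discrepancy between $b_t$ and $m_N$ from both sides, even for very small blocks.

\begin{lemma}\label{lem:block}
There is an absolute $c>0$ such that, for all $N\ge1$, $t\in[0,1]^N$ and $0<\delta\le1/2$,
\[
\rho(b_t,m_N)\le e^{-cf(t)},\qquad \KL(b_t,m_N)\le 2f(t)/\delta+2\delta N .
\]
The term $2\delta N$ may be omitted if $t\in[\delta,1-\delta]^N$.
\end{lemma}
\begin{proof}
For $N=1$ we have $m_1=b_{1/2}$, and \eqref{eq:basic} applies. Let $N\ge2$, and let $p_j$ be the probability that $X=j$ under $b_t$. Under $m_N$ the count $X$ is uniform on $\{0,\dots,N\}$. By Cauchy--Schwarz,
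\[
\rho(b_t,m_N)\le\rho_1:=(N+1)^{-1/2}\sum_j\sqrt{p_j}.
\]
The variance of $X$ under $b_t$ is at most $N/4$. With $w_j=1+(j-N\bar t)^2/N$, it follows that
\[
\Big(\sum_j\sqrt{p_j}\Big)^2\le\sum_jp_jw_j\sum_jw_j^{-1}\le\tfrac54(1+\pi\sqrt N),
\]
so $\rho_1\le CN^{-1/4}$. The uniform law has variance $N(N+2)/12>N/4$, so $\rho_1<1$, and compactness gives $\sup_t\rho_1<1$ for each $N\ge2$. Together, these bounds give $\rho(b_t,m_N)\le N^{-c_1}$ for an absolute $c_1>0$.

Next, $m_N(x)\le\max_qb_q(x)=b_{X/N}(x)$. Hence \eqref{eq:basic} gives
\[
\rho(b_t,m_N)\le\sum_{j=0}^N\rho(b_t,b_{j/N})\le N^2e^{-V(t)/2}.
\]
The geometric mean of the two bounds, with weight $w=c_1/(2c_1+4)$ on the second, is $N^{-c_1/2}e^{-wV(t)/2}$. This proves the first claim.

For the second, $\binom NXb_q(x)\le1$ implies $m_N\ge b_q/(N+1)$ for every $q$. Take for $q$ the point of $[\delta,1-\delta]$ nearest to $\bar t$. Then \eqref{eq:basic} bounds the divergence by $(2/\delta)\{V(t)+N(\bar t-q)^2\}+2\log N$.
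\end{proof}

The next lemma is our oracle inequality. Its proof is an instance of the information-theoretic method of \cite{BC,Zha}, applied to the marginal likelihoods of partitions.

\begin{lemma}\label{lem:oracle}
Let $p$ be any positive prior on partitions and let $0<\delta\le1/2$. For any partition $z^*$, which may depend on $\xi$,
\[
\E_0\Big[F(z)+\log\frac1{p(z)}\Big]\le C\Big\{\frac{F(z^*)}\delta+\log\frac1{p(z^*)}+n\log n+\delta n^2\Big\},
\]
with $C$ absolute. The term $\delta n^2$ may be omitted if $\theta^0\in[\delta,1-\delta]^{n\times n}$.
\end{lemma}
\begin{proof}
Put $\ell(z)=m(A\mid z)/b_{\theta^0}(A)$ and $Z=\sum_zp(z)\ell(z)$, so that the posterior weights are $w(z)=p(z)\ell(z)/Z$. By Lemma~\ref{lem:block}, $Y=\sum_ze^{cF(z)}\sqrt{\ell(z)}$ satisfies $\E_0Y\le n^n$. Each summand is at most $Y$, which rearranges to
\[
2cF(z)+\log\frac1{p(z)}\le2\log Y+\log\frac1{w(z)}+\log\frac1Z .
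\]
Average with the weights $w$ and apply $\E_0$. Jensen's inequality bounds the first term on the right by $2n\log n$. The second becomes an entropy, which is at most $n\log n$. Since $Z\ge p(z^*)\ell(z^*)$, the third is at most $\log\{1/p(z^*)\}+\KL\{b_{\theta^0},m(\cdot\mid z^*)\}$. Now sum the second bound of Lemma~\ref{lem:block} over the blocks of $z^*$.
\end{proof}

We next relate the loss to the partition. Let $I_n$ be the set of nodes $i$ for which the first coordinate of $\xi_i$ is at most $1/2$.

\begin{lemma}\label{lem:loss}
(a) $\E_0\|\theta-\theta^0\|^2\le C\{\E_0F(z)+\E_0K^2+n\log n\}$.

(b) If $\theta^0=1/2$ on $I_n\times I_n$ and $|I_n\setminus S(z)|=o_{\PP}(n)$ along a sequence of values of $n$, then \eqref{eq:fail} holds along that sequence.
\end{lemma}
\begin{proof}
(a) Write $\theta-\theta^0=(\theta-P_zA)+P_z(A-\theta^0)+(P_z\theta^0-\theta^0)$. The last term has squared norm at most $F(z)$. Given $(A,z)$, a block with $N$ entries and $X$ edges has $Q_{rs}\sim\mathrm{Beta}(X+1,N-X+1)$, whose mean squared distance from $X/N$ is at most $1/N$. The first term thus has conditional expected squared norm at most $K^2$.

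For a fixed partition, $\|P_z(A-\theta^0)\|^2$ is a sum of $K^2$ independent variables. By Hoeffding's inequality each exceeds $u$ with probability at most $2e^{-2u}$, so its exponential has mean at most $3$. Summing over partitions and using Jensen's inequality gives
\[
\E_0\max_z\big\{\|P_z(A-\theta^0)\|^2-K(z)^2\log3\big\}\le n\log n .
\]

(b) Given $(\xi,A,z)$, the entries $\theta_{ij}$ with $i,j\in S(z)$ are independent, with law $\mathrm{Beta}(1+A_{ij},2-A_{ij})$. Each has mean squared distance $1/12$ from $1/2$. Since $|I_n\cap S(z)|=n/2+o_{\PP}(n)$, we get $n^{-2}\|\theta-\theta^0\|^2\ge1/48-o_{\PP}(1)$. Further,
\[
|\hat\theta_{ij}-(1+A_{ij})/3|\le\Pi_n\{i\notin S(z)\mid A\}+\Pi_n\{j\notin S(z)\mid A\}.
\]
The sum of the right side over $I_n\times I_n$ has expectation $o(n^2)$. As $|(1+A_{ij})/3-1/2|=1/6$, we get $n^{-2}\|\hat\theta-\theta^0\|^2\ge1/144-o_{\PP}(1)$.
\end{proof}

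The two remaining lemmas describe partitions of low cost. Define the \emph{profile} of $x\in\X$ by
\[
v(x)=n^{-1/2}\big(W(x,\xi_j),W(\xi_j,x)\big)_{j\le n}\in\mathbb R^{2n},
\]
and put $v_i=v(\xi_i)$. A set $I$ of nodes is \emph{$(\epsilon,D)$-spread} if every subset of $I$ whose profiles are at mutual distances less than $\epsilon$ has at most $D$ elements.

\begin{lemma}\label{lem:spread}
If $I$ is $(\epsilon,D)$-spread and $D\ge2$, then every partition $z$ satisfies
\[
|I\setminus S(z)|\le\frac{8F(z)}{n\epsilon^2}+D\min\bigg\{\frac{2\Lambda(z)}{\log D},\ \sqrt{\frac{F(z)}{\log D}}\bigg\}.
\]
This remains true if the last term of \eqref{eq:F} is dropped from $F$.
\end{lemma}
\begin{proof}
Form $\bar v_i$ from the $i$th row and column of $P_z\theta^0$ in the same way as $v_i$ is formed from $\theta^0$. Then $\bar v_i$ depends only on the cluster of $i$, and $\sum_i\|v_i-\bar v_i\|^2\le2F(z)/n$. At most $8F(z)/(n\epsilon^2)$ nodes therefore have $\|v_i-\bar v_i\|\ge\epsilon/2$. A cluster of size $n_r\ge2$ contains at most $\min(n_r,D)$ of the other nodes of $I$, and $\min(n_r,D)\le2D\log n_r/\log D$. The total over such clusters is at most $2D\Lambda/\log D$, and also at most $DL$. By \eqref{eq:L}, the geometric mean of these two bounds is at most $D\sqrt{F(z)/\log D}$.
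\end{proof}

The last lemma is the source of the exponent $\sigma$. A nonconstant continuous graphon must pass through a continuum of profiles, and the nodes that carry them cannot all be made singletons cheaply.

\begin{lemma}\label{lem:cont}
Let $\alpha\ge1/3$ and let $W\in\HH(\alpha,d)$ be nonconstant. There is $c_0>0$ such that the following holds for any sequence $h=h_n\to0$ with $h\ge n^{-1/(d+\alpha)}$. With probability tending to one, every partition $z$ satisfies
\begin{equation}\label{eq:dich}
F(z)\ge c_0n^2h^{1+\alpha}\qquad\mbox{or}\qquad\Lambda(z)\ge c_0h^{-\alpha}\log n .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $1/h$ is an integer. Divide $\X$ into cubes of side $h$. Since $nh^d\ge n^{\alpha/(d+\alpha)}$, Chernoff's bound shows that, with probability tending to one, each cube contains at least $nh^d/2$ nodes.

The map $\Phi(x)=(W(x,\cdot),W(\cdot,x))$ into $L^2\times L^2$ is continuous and nonconstant. As $\X$ is connected, each nonempty level set of $\Phi$ contains a point of its relative boundary. Choose $(x,y)$ with $W(x,y)\ne1/2$, and replace $x$ and $y$ by such points of their own level sets. This does not change $W(x,y)$. Hence there are open boxes $U_1,U_2\subset\X$ such that $\Phi$ is nonconstant on each, and $|W-1/2|\ge c$ on $U_1\times U_2$.

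Let $U$ be either box. Choose $x^0,x^1\in U$, differing in one coordinate only, such that $\Phi(x^0)$ and $\Phi(x^1)$ are at a distance $4\eta>0$. Put $\Delta(x)=\|v(x)-v(x^0)\|$. Then
\[
|\Delta(x)-\Delta(x')|\le\|v(x)-v(x')\|\le C\|x-x'\|^\alpha,
\]
and $\Delta(x^1)\ge3\eta$ with probability tending to one. On that event, $\Delta$ passes from below $\eta$ to above $2\eta$ along every translate of the segment $[x^0,x^1]$ by a vector shorter than a fixed small constant. Such translates run through at least $ch^{1-d}$ distinct parallel rows of cubes. By the intermediate value theorem, each level $t\in[\eta,2\eta]$ is attained in at least $ch^{1-d}$ cubes contained in $U$. So at least $D=\lceil cnh\rceil$ nodes in $U$ have $|\Delta(\xi_i)-t|\le C_1h^\alpha$.

Take $J\ge ch^{-\alpha}$ levels in $[\eta,2\eta]$ spaced $3C_1h^\alpha$ apart, and select $D$ such nodes for each. The resulting set $I$ has $JD\ge cnh^{1-\alpha}$ elements and is $(C_1h^\alpha,D)$-spread. Moreover, $\log D\ge c\log n$.

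Suppose both inequalities in \eqref{eq:dich} fail. For $c_0$ small, Lemma~\ref{lem:spread} gives
\[
|I\setminus S(z)|\le Cc_0(nh^{1-\alpha}+Dh^{-\alpha})\le JD/2 .
\]
Each of $U_1$ and $U_2$ then contains at least $cnh^{1-\alpha}$ singletons. The last term of \eqref{eq:F} is consequently at least $c'n^2h^{2-2\alpha}$, where $c'$ does not depend on $c_0$. Since $\alpha\ge1/3$, this is at least $c'n^2h^{1+\alpha}$, a contradiction once $c_0<c'$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

We begin by showing that, for every graphon and every partition prior of Section 3,
\begin{equation}\label{eq:small}
\E\big[F(z)+\log\{1/p(z)\}\big]=o(n^2).
\end{equation}
Given $\delta$, choose a finite partition of $\X$ such that $W$ is within $\delta$ in $L^2$ of a function that is constant on products of cells. Let $z^*$ group the nodes by cell. Then $\E F(z^*)\le\delta^2n^2+O(n)$ and $p(z^*)\ge e^{-O(n\log n)}$. Lemma~\ref{lem:oracle} bounds the left side of \eqref{eq:small} by $2C\delta n^2+O(n\log n)$, and $\delta$ is arbitrary.

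By \eqref{eq:small} and Lemma~\ref{lem:loss}(a), consistency follows whenever $K=o_{\PP}(n)$. By \eqref{eq:L}, it even suffices that $|S(z)|=o_{\PP}(n)$.

\subsection{Proof of Theorem \ref{thm:univ}}

Under (iii), Lemma~\ref{lem:prior} gives $p(z)\le Ce^{-cK^2}$, so $\E K^2=o(n^2)$ by \eqref{eq:small}. This proves (i), which implies (ii).

Now suppose that (iii) fails, so that
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}n^{-2}\log\{1/\lambda(n)\}=0 .
\end{equation}
We construct a graphon that violates (ii). It depends only on first coordinates, so we may take $d=1$. For $j\ge1$, put $T_j=[1-2^{-j},1-2^{-j-1}]$ and $\tau_j=4^{-j^2}$.

Given $j$ and $n$, let $G=\lceil24\log_2n\rceil$. Choose $n^3$ words in $\{0,1\}^G$ at mutual distance at least $G/8$, and assign them to the $n^3$ equal subintervals of $[0,1/2]$. Let $u:[0,1]\to[0,1]^G$ be continuous, zero on $[1/2,1]$, and equal to the assigned word on $[0,1/2]$ outside a set of measure $n^{-2}$. Let $\phi_1,\dots,\phi_G$ be the tent functions of height one on the $G$ equal subintervals of $T_j$. Then
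\[
w_{j,n}(x,y)=\sum_lu_l(x)\phi_l(y)
\]
is continuous, takes values in $[0,1]$, vanishes outside $[0,1/2]\times T_j$, and is $2^{j+2}G$-Lipschitz in $y$. For a sequence $N_1<N_2<\cdots$ to be chosen, set
\[
W(x,y)=\frac12+\sum_{j\ge1}\tau_j\{w_{j,N_j}(x,y)+w_{j,N_j}(y,x)\}.
\]
The series converges uniformly, and at most one term is nonzero at any point. Thus $W$ is continuous and symmetric, with values in $[1/2,3/4]$. It equals $1/2$ on $[0,1/2]^2$ and on $[1/2,1]^2$.

Consider $n=N_j$. Let $\mathcal E_j$ be the event that the vectors $u(\xi_i)$, $i\in I_n$, are distinct words and that $n^{-1}\sum_i\phi_l(\xi_i)^2\ge|T_j|/(4G)$ for all $l$. The first requirement fails with probability at most $2/n$. Since $\int\phi_l^2=|T_j|/(3G)$, Hoeffding's inequality then shows that $\PP(\mathcal E_j)\ge1-1/j$ if $N_j$ is large enough. On $\mathcal E_j$, the columns with positions in $T_j$ alone give
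\[
\|v_i-v_{i'}\|^2\ge\tau_j^2\,\frac G8\,\frac{|T_j|}{4G}=2^{-j-6}\tau_j^2=:\epsilon_j^2\qquad(i\ne i'\mbox{ in }I_n).
\]
So $I_n$ is $(\epsilon_j,2)$-spread.

Let $z^*$ make every node of $I_n$ a singleton, and group the other nodes by $\lceil\sqrt n\,\rceil$ equal subintervals of $(1/2,1]$. Blocks within $I_n\times I_n$ cost nothing. There are $O(n^{3/2})$ other blocks. On each of them, the first $j$ terms of the series oscillate by at most $C_jn^{-1/2}\log n$, and the later terms by at most $\tau_{j+1}$. Here $C_j\ge1$ depends only on $j$. After enlarging it,
\[
F(z^*)\le2\tau_{j+1}^2n^2+C_jn^{3/2}\log n .
\]
By \eqref{eq:liminf}, we can choose the $N_j$ successively so that $\PP(\mathcal E_j)\ge1-1/j$ and, at $n=N_j$,
\[
C_jn^{3/2}\log n+\log\{1/\lambda(n)\}\le\tau_{j+1}^2n^2 .
\]
Lemma~\ref{lem:prior} with $k=n$ and Lemma~\ref{lem:oracle} with $\delta=1/4$ now give $\E F(z)\le C\tau_{j+1}^2n^2$, with $C$ independent of $j$. By Lemma~\ref{lem:spread},
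\[
n^{-1}|I_n\setminus S(z)|=O_{\PP}\big(2^j\tau_{j+1}^2/\tau_j^2+\tau_{j+1}\big)=o_{\PP}(1)
\]
along $n=N_j$. Lemma~\ref{lem:loss}(b) shows that the posterior is inconsistent at $W$. \qed

\subsection{Proof of Theorem \ref{thm:holder}: consistency}\label{sec:pos}

Put
\begin{equation}\label{eq:hstar}
h_*=(n^{-2}\log n)^{1/(2d+2\alpha)},\quad\mbox{so that}\quad n^2h_*^{2\alpha}=h_*^{-2d}\log n=n^\beta(\log n)^{1-\beta/2}.
\end{equation}
Let $W\in\HH(\alpha,d)$, and let $z^*$ group the nodes by cubes of side $1/\lceil1/h_*\rceil$. Then $K(z^*)^2\le Ch_*^{-2d}$ and $F(z^*)\le CR_n$. For any prior satisfying $p(z)\ge e^{-C(K^2+n\log n)}$, Lemma~\ref{lem:oracle} gives
\begin{equation}\label{eq:Rn}
\E\big[F(z)+\log\{1/p(z)\}\big]\le CR_n .
\end{equation}

Now assume \eqref{eq:thr}, so that $\beta\le\sigma$ and $\alpha>1/3$. Suppose first that $W$ is nonconstant. Fix $M\ge1$, and define $h$ by $c_0n^2h^{1+\alpha}=MR_n$, with $c_0$ from Lemma~\ref{lem:cont}. Then $h\to0$. For large $n$ we have $h^{1+\alpha}\ge n^{-2\alpha/(d+\alpha)}$, and hence $h\ge n^{-1/(d+\alpha)}$. By \eqref{eq:Rn}, the first alternative in \eqref{eq:dich} has probability at most $C/M$. With probability at least $1-C/M-o(1)$, therefore,
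\[
K\le\frac{F(z)}{2\Lambda(z)}\le\frac{MR_nh^\alpha}{2c_0\log n}.
\]
Since $2-\sigma=(1+\alpha)/(1+2\alpha)$, this says that
\[
\frac Kn=O_{\PP}\bigg\{\frac{(R_n/n^\sigma)^{1/(2-\sigma)}}{\log n}\bigg\}.
\]
If $\beta<\sigma$, the expression in braces decays polynomially. If $\beta=\sigma$, it has order $(\log n)^{-1/2}$. In both cases $K=o_{\PP}(n)$, and the posterior is consistent.

A constant other than $1/2$ is covered by Proposition~\ref{prop:flat}, proved below. Finally, let $W\equiv1/2$, and let $z_1$ be the partition with one cluster. The bound $\binom NX\le2^N/\sqrt N$ gives $m(A\mid z_1)\ge b_{1/2}(A)/(2n)$ for every $A$. Bounding the denominator of the posterior by its $z_1$ term, we get
\[
\PP(K\ge\epsilon n)\le\frac{2n}{p(z_1)}\sum_{z:K(z)\ge\epsilon n}p(z).
\]
Under \eqref{eq:priorz}, $p(z_1)\ge\lambda(1)$, and the sum is $o(1/n)$ because $\lambda$ has finite mean. Under the Chinese restaurant process, $p(z_1)\ge cn^{-\kappa}$, and the sum is exponentially small because $2^K$ has prior mean $(2\kappa)_n/(\kappa)_n\le Cn^\kappa$. Again $K=o_{\PP}(n)$. \qed

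\subsection{Proof of Theorem \ref{thm:holder}: inconsistency}\label{sec:neg}

Assume that \eqref{eq:thr} fails, so that $1<\sigma<\beta$. The only property of the partition prior that we use is $p(z)\ge e^{-Cn^\beta}$.

For $\alpha<1$, let $\psi:[0,1]\to[0,1]$ be the Cantor function of the symmetric Cantor set with contraction ratio $2^{-1/\alpha}$. It is $\alpha$-H\"older, with $\psi(0)=0$ and $\psi(1)=1$. When $J$ is a power of two, $\psi$ takes values in $J^{-1}\mathbb Z$ outside $J$ intervals of length $J^{-1/\alpha}$. For $\alpha=1$, let $\psi$ instead be smooth, equal to $0$ near $0$ and to $1$ near $1$. In either case, rounding $\psi$ down to a multiple of $1/J$ has integrated squared error at most $J^{-1-1/\alpha}$.

Take $g$ and $G$ from \eqref{eq:assouad}, and choose $G$ disjoint closed intervals in $(2/3,1)$. Let $\phi_l$ vanish outside the $l$th interval, rise along a rescaled copy of $\psi$ on its first third, equal $1$ on its middle third, and descend symmetrically. We regard $\phi=(\phi_1,\dots,\phi_G)$ as a function of the first coordinate of $x\in\X$. Put $u(x)=\chi(x_1)g(x)$, where $\chi$ is smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[2/3,1]$. For $q\in(0,1)$, define
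\begin{equation}\label{eq:example}
W(x,y)=q+\eta\{\langle u(x),\phi(y)\rangle+\langle\phi(x),u(y)\rangle\},
\end{equation}
with $\eta>0$ small enough that $0<W<1$. This graphon is symmetric, has rank at most $2G+1$, lies in $\HH(\alpha,d)$, and is smooth when $\alpha=1$. It equals $q$ whenever $x_1$ and $y_1$ lie on the same side of $2/3$. In this subsection $q=1/2$.

Let $J$ be a power of two of order $n^{\alpha/(1+2\alpha)}$. Obtain $\tilde\phi$ by rounding the coordinates of $\phi$ down to multiples of $1/J$; it takes at most $GJ+1$ values. Let $z^*$ make a singleton of every node whose first coordinate is at most $2/3$, and group the other nodes by the value of $\tilde\phi$. Replacing $\phi$ by $\tilde\phi$ in \eqref{eq:example} gives a matrix that is constant on the blocks of $z^*$. Hence $\E\|\theta^0-P_{z^*}\theta^0\|^2\le Cn^2J^{-1-1/\alpha}$. Blocks formed by two nodes of the first kind cost nothing, and there are $O(nJ)$ other blocks. Therefore
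\[
\E F(z^*)\le C(n^2J^{-1-1/\alpha}+nJ\log n)\le Cn^\sigma\log n .
\]
By Lemma~\ref{lem:oracle},
\begin{equation}\label{eq:cheap}
\E F(z)\le Cn^\beta=o(R_n).
\end{equation}

With probability tending to one, each of the $G$ middle thirds contains the first coordinates of at least $cn$ nodes. For $i\in I_n$ and a node $j$ in the $l$th middle third, $\theta^0_{ij}=q+\eta g_l(\xi_i)$. By \eqref{eq:assouad},
\[
\|v_i-v_{i'}\|\ge c\|\xi_i-\xi_{i'}\|^\alpha\qquad(i,i'\in I_n).
\]
Also $nh_*^d\ge n^{\alpha/(d+\alpha)}$. Chernoff's bound on a grid of cubes shows that, with probability tending to one, no ball of radius $h_*$ contains more than $D=Cnh_*^d$ nodes. On these events, $I_n$ is $(ch_*^\alpha,D)$-spread and $\log D\ge c\log n$. Lemma~\ref{lem:spread} and \eqref{eq:hstar} give
\[
\frac{|I_n\setminus S(z)|}n\le C\bigg\{\frac{F(z)}{n^2h_*^{2\alpha}}+\sqrt{\frac{h_*^{2d}F(z)}{\log n}}\bigg\}\le C\bigg\{\frac{F(z)}{R_n}+\sqrt{\frac{F(z)}{R_n}}\bigg\}.
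\]
This is $o_{\PP}(1)$ by \eqref{eq:cheap}, and Lemma~\ref{lem:loss}(b) yields \eqref{eq:fail}. \qed

\subsection{Proof of Corollary \ref{cor:gamma}}

The law $\lambda$ has finite mean, and Lemma~\ref{lem:prior} gives
\[
e^{-K^\gamma-Cn\log n}\le p(z)\le Ce^{-K^\gamma/2}.
\]
Thus \eqref{eq:Rn} holds, and Section~\ref{sec:pos} proves consistency when $\beta\le\sigma$. The bound \eqref{eq:Rn} also gives $\E K^\gamma\le CR_n$. If $\gamma>\beta$, then $R_n=o(n^\gamma)$ and $K=o_{\PP}(n)$. If $\gamma=2$, the stated rate follows from Lemma~\ref{lem:loss}(a). In the remaining case, $\beta>\sigma$ and $\beta\ge\gamma$, so $p(z)\ge e^{-Cn^\beta}$ and Section~\ref{sec:neg} applies. \qed

\subsection{Proof of Proposition \ref{prop:flat}}

Fix $0<\epsilon<1$, put $H=(W-1/2)^2$, and let
\[
\mu=\inf\Big\{\iint s(x)s(y)H(x,y)\,dx\,dy:\ 0\le s\le1,\ \int s\ge\epsilon/2\Big\}.
\]
The constraint set is weakly compact in $L^2(\X)$. The quadratic form is weakly continuous on it, because $H$ is the kernel of a compact operator. The infimum is therefore attained at some $s$. It is positive, since otherwise $B=\{s>0\}$ would contradict the hypothesis.

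Choose a finite partition of $\X$ into cubes and a function $H'$, constant on products of cubes, with $\iint|H-H'|\le\mu/4$. By Chebyshev's inequality, $n^{-2}\sum_{i,j}|H-H'|(\xi_i,\xi_j)\le\mu/4+o_{\PP}(1)$. For a set $I$ of nodes, let $s_I$ equal, on each cube, the fraction of the nodes in that cube that belong to $I$. The cube frequencies converge. So, uniformly in $I$, we have $\int s_I=|I|/n+o_{\PP}(1)$ and
\[
n^{-2}\sum_{i,j\in I}H'(\xi_i,\xi_j)=\iint s_I(x)s_I(y)H'(x,y)\,dx\,dy+o_{\PP}(1).
\]
It follows that $n^{-2}\sum_{i,j\in I}H(\xi_i,\xi_j)\ge\mu/2-o_{\PP}(1)$, uniformly over $|I|\ge\epsilon n$. With probability tending to one, then, every partition with $|S(z)|\ge\epsilon n$ has $F(z)\ge\mu n^2/3$. By \eqref{eq:small}, $|S(z)|=o_{\PP}(n)$. \qed

\subsection{Proof of Theorem \ref{thm:hyper}}

Write $\omega=(a,b)$ and $\omega_0=(a_0,b_0)$, and let $\Omega\subset(0,\infty)^2$ be a compact rectangle containing the support of $\nu$. Given $\omega$, a block has marginal likelihood $m_N^\omega(x)=(a)_X(b)_{N-X}/(a+b)_N$. We first check that Lemma~\ref{lem:block} holds for $N\ge2$, with new constants that are uniform over $\Omega$.

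Under $m_N^\omega$, the count $X$ has a larger variance than any sum of $N$ independent Bernoulli variables with the same total mean. By compactness, $\sup_{t,\omega}\rho(b_t,m_N^\omega)<1$ for each $N\ge2$. Let $\mathcal E=\{|X-N\bar t|\le N^{2/3}\}$. Chebyshev's inequality gives $b_t(\mathcal E^c)\le N^{-1/3}$. It also shows that $m_N^\omega(\mathcal E)$ is at most $N^{-1/3}$ plus the Beta probability of an interval of length $4N^{-1/3}$. Hence
\[
\rho(b_t,m_N^\omega)\le\sqrt{b_t(\mathcal E^c)}+\sqrt{m_N^\omega(\mathcal E)}\le CN^{-c}.
\]
As before, these facts give $\rho(b_t,m_N^\omega)\le N^{-c_1}$. The bound $N^2e^{-V(t)/2}$ holds for any mixing law, so the affinity bound follows. For the divergence bound, $\Gamma(X+a)/X!$ has order $(X+1)^{a-1}$, and so $\binom NXm_N^\omega(x)\ge N^{-C}$. Thus $m_N^\omega\ge N^{-C}b_{\bar t}$. For $N=1$ we use $\rho\le1$ and $m_1^{\omega_0}=b_q$.

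The function $\log m^\omega(A\mid z)$ is $Cn^2$-Lipschitz in $\omega$. If $\Omega_n$ is an $n^{-2}$-net of $\Omega$ with $O(n^4)$ points, the marginal likelihood therefore satisfies
\[
n^{-C}m^{\omega_0}(A\mid z)\le m(A\mid z)\le C\sum_{\omega\in\Omega_n}m^\omega(A\mid z).
\]
Let $F_-$ be the cost \eqref{eq:F} without its last term, and let $F_q$ be the cost with $q$ in place of $1/2$. In the notation of Lemma~\ref{lem:oracle}, we have shown that, for the graphon \eqref{eq:example} and all fixed partitions $z,z^*$,
\[
\E_0\sqrt{\ell(z)}\le n^Ce^{-cF_-(z)},\qquad \E_0\log\{1/\ell(z^*)\}\le C\{F_q(z^*)+\log n\}.
\]
The proof of that lemma now gives $\E_0F_-(z)\le C\{F_q(z^*)+n\log n\}$ for a posterior draw $z$. The partition $z^*$ of Section~\ref{sec:neg} has $\E F_q(z^*)\le Cn^\sigma\log n$, and Lemma~\ref{lem:spread} holds for $F_-$. The argument of that section thus gives $|I_n\setminus S(z)|=o_{\PP}(n)$.

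Given $(\xi,A,z,\omega)$, the entries $\theta_{ij}$ with $i,j\in S(z)$ are independent $\mathrm{Beta}(a+A_{ij},b+1-A_{ij})$ variables, whose variances are bounded below on $\Omega$. Hence $\PP\{\|\theta-\theta^0\|^2\ge cn^2\}\to1$. \qed

\section{Discussion}

The marginal likelihood of the customary block model penalizes every block except those formed by two singletons. Protection against these must come from the prior on $k$, and Theorem~\ref{thm:univ} shows that uniform protection requires a penalty proportional to the number $k^2$ of block parameters. The remedy is simple: the choice $\lambda(k)\propto e^{-k^2}$ keeps conjugacy, does not depend on $n$, and adapts to H\"older smoothness up to a logarithm. Proposition~\ref{prop:flat} shows that the graphons which defeat the standard priors are special. They nevertheless form an infinite-dimensional family, in contrast with the single exceptional function in binary regression.

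Our results concern dense directed networks with uniform latent positions, and several questions remain. Under standard priors we have proved consistency for $\alpha\ge1/\sqrt3$, but have not determined the contraction rate. It would be interesting to know whether it jumps to nearly the minimax rate at the threshold. Theorem~\ref{thm:hyper} also leaves open hyperpriors that allow the Beta law to become arbitrarily concentrated.

\end{document}
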